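\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1\rangle}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Question}[Theorem]{Question}
\numberwithin{equation}{section}

\begin{document}
\title{The price of convexity in breaking the gaussian complexity barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Empirical risk minimization in a net $V$ of a convex subgaussian class $F$
attains the error rate given by local entropy, which can be far smaller than
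the rate given by gaussian averages. We construct classes in which this gain is
lost entirely in every convex subclass, and even in every union of
$|V|^{1/2-\alpha}$ convex subclasses. The exponent $1/2$ is optimal. We also
determine, up to constants, the worst-case error of the best convex subclass in
terms of the local entropy, the diameter and the sample size.
\end{abstract}

\section{Introduction}

This article is concerned with the choice of the set in which the empirical
risk is minimized. Let $F\subset L_2(\mu)$ be compact and convex, and let $X$
have law $\mu$. The target is $Y=f_0(X)+W$, where $f_0\in F$ is unknown and $W$
is orthogonal to ${\rm span}(F)$. The excess squared risk, or \emph{error}, of
$h\in F$ is then $\|h-f_0\|_{L_2}^2$. Given independent copies
$(X_i,Y_i)_{i=1}^N$ of $(X,Y)$ and a nonempty closed set $H\subset F$,
\emph{empirical risk minimization} (ERM) in $H$ returns a minimizer of
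$\sum_i(h(X_i)-Y_i)^2$ over $H$. The set $H$ may depend on $F$, $\mu$, $N$ and
the noise level, but not on the sample.

We assume that $F$ is \emph{$L$-subgaussian}:
$\|f-h\|_{L_p}\le L\sqrt p\|f-h\|_{L_2}$ for all $p\ge2$ and
$f,h\in F\cup\{0\}$, and the canonical gaussian process $(G_f)$ is bounded on
$F$. Write $w(A)=\E\sup_{f\in A}G_f$, let $D$ be the unit ball of $L_2(\mu)$,
and let $\cM(A,rD)$ be the largest cardinality of an $r$-separated subset
of $A$.

\begin{Definition}
The local entropy of $F$ at scale $r$ is
$$
e(F,r)=\sup_{f\in F}\log\cM\big((F-f)\cap4rD,(r/2)D\big).
$$
With $\phi(s)=\sup_{f\in F}w((F-f)\cap sD)$, the gaussian and the local fixed
points are
\begin{align*}
r_M(\eta)&=\inf\{s>0:\phi(s)\le\eta s^2\sqrt N\},&
r_Q(\eta)&=\inf\{s>0:\phi(s)\le\eta s\sqrt N\},\\
\gamma_M(\eta)&=\inf\{s>0:e(F,s)\le\eta^2s^2N\},&
\gamma_Q(\eta)&=\inf\{s>0:e(F,s)\le\eta^2N\}.
\end{align*}
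\end{Definition}

For subgaussian noise of size $\sigma$, Lecu\'e and Mendelson \cite{LM} bounded
the error of ERM in $F$ by a multiple of $\max\{r_M^2(c/\sigma),r_Q^2(c)\}$.
Mendelson \cite{Men} broke this `gaussian complexity barrier'. He showed that
ERM in a suitable maximal separated subset $V\subset F$ has error at most a
multiple of $\max\{\gamma_M^2(c/\sigma),\gamma_Q^2(c)\}$, plus the term
$r_Q^2(c)\exp(-ce^N)$. For gaussian noise, no procedure improves on the order
of $\gamma_M^2$.

The cost is that a convex program is replaced by a search through $|V|$
isolated points. The loss of convexity is also the reason given in \cite{Men}
for restricting the set of targets. One would therefore like to discard the
fine structure of $F$ and still retain convexity, or most of it.

\begin{Question}\label{qu}
Can the local rate be attained by ERM in a convex subclass of $F$? If not, how
close can one get, and how many convex pieces are needed to break the barrier?
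\end{Question}

Much is known on the suboptimality of ERM in $F$ itself \cite{BiM,Cha,PN}. Those
results leave open the possibility that a better subclass exists. The convex
hull of a net is mentioned as a natural candidate by Bartl and Mendelson
\cite{BaM}, in a discussion of arbitrary targets. We are not aware of an earlier
lower bound that holds for all convex subclasses.

Our main result is that in general these subclasses gain nothing over $F$. A
\emph{gaussian class} is a class $F=\{\inr{t,\cdot}:t\in T\}$, where
$T\subset\R^n$ is compact, convex and centrally symmetric, and $\mu$ is the
standard gaussian measure.

\begin{Theorem}\label{thm:main}
For every $0<\alpha<1/2$ there are positive constants $c,k_0,\Lambda_0$ with the
following property. For $k\ge k_0$ and $\Lambda\ge\Lambda_0$ there is a gaussian
class $F$ such that:
\begin{enumerate}
\item $e(F,1)\le k$, $\diam(F)\le3e^{\Lambda^2}$, and
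$w((F-F)\cap sD)\le\sqrt k(s+\Lambda)$ for all $s>0$.
\item Let $N\ge k$ and let $W$ be a centred gaussian variable of variance
$\sigma^2=N/k$, independent of $X$. Let $H$ be a union of at most
$\cM(F,D)^{1/2-\alpha}$ closed convex subsets of $F$. Then there is $f_0\in F$
for which, with probability at least $1-e^{-ck}$, some empirical minimizer
$\hat h\in H$ satisfies
\begin{equation}\label{eq:lower}
\|\hat h-f_0\|_{L_2}^2\ge c\Big(\Lambda+\frac kN\Lambda^2\Big).
\end{equation}
If $N\ge k\Lambda$, then every empirical minimizer satisfies \eqref{eq:lower}.
\end{enumerate}
\end{Theorem}

To interpret this, fix $0<\eta\le1$ and let $k\le\eta^2N/4$. The first part gives
$$
\gamma_M(\eta/\sigma),\ \gamma_Q(\eta)\le1/\eta,\qquad
r_M^2(\eta/\sigma)\le C(\eta)\Lambda,\qquad
r_Q^2(\eta)\le C(\eta)\frac kN\Lambda^2 .
$$
Thus \eqref{eq:lower} is the full gaussian rate, in both of its regimes, while
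the local rate is bounded. For instance, take $k=k_0$ and $\Lambda=N/k$, and
rescale so that the noise has variance $1$. The local rate is then $O(1/N)$, yet
in every convex subclass there is a target for which, with high probability, all
empirical minimizers have error at least a constant.

The net $V$ is itself a union of $|V|$ convex sets. The square root in
Theorem~\ref{thm:main} turns out to be the true threshold.

\begin{Theorem}\label{thm:sqrt}
For $k\ge2$ and $L\ge1$ there is a constant $C=C(k,L)$ with the following
property. If $F$ is compact, convex and $L$-subgaussian, and $e(F,r)\le k$, then
there is a union $H$ of at most $C\,\cM(F,rD)^{1/2}$ polytopes in $F$ such that,
whenever $N\ge C$ and $\|W\|_{L_p}\le r\sqrt{pN}$ for all $p\ge2$, with
probability at least $7/8$ every empirical minimizer in $H$ has error at
most $Cr^2$.
\end{Theorem}

The error here does not depend on $\Lambda$. Hence Theorem~\ref{thm:main} fails
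for every exponent larger than $1/2$.

The classes in Theorem~\ref{thm:main} have a very large diameter. This is
unavoidable, and the next two results give the exact dependence.

\begin{Theorem}\label{thm:hull}
For $L\ge1$ and $q>2$ there are positive constants $c,C$ with the following
property. Let $F$ be compact, convex and $L$-subgaussian, and assume that
$$
e(F,r)\le k,\qquad 2\le k\le N\min\{c,r^2/\|W\|_{L_q}^2\}.
$$
Let $V$ be a maximal $r$-separated subset of $F$ and put
$$
\Lambda=\log k+\sqrt{\log(2+\diam(F)/r)}.
$$
With probability at least $1-4e^{-ck}-CN^{1-q/2}\log^qN$, every empirical
minimizer in $\conv(V)$ has error at most
$Cr^2\big(\Lambda+\frac kN\Lambda^2\big)$.
\end{Theorem}

Apart from $k\ge2$, the assumptions just say that $r$ lies above the local fixed
points.

\begin{Theorem}\label{thm:sharp}
There are absolute constants $c,k_0>0$ such that for all $R\ge k\ge k_0$ there
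is a gaussian class $F$ with $e(F,1)\le k$ and $\diam(F)\le R$, for which the
second part of Theorem~\ref{thm:main} holds for every closed convex $H\subset F$,
with $\Lambda=\log k+\sqrt{\log R}$.
\end{Theorem}

So the worst-case price of convexity is a factor of order
$\Lambda+(k/N)\Lambda^2$, and the convex hull of the net attains it.

\subsection{The idea of the proofs}

In Theorem~\ref{thm:main}, the class is close to a large Euclidean ball of
dimension about $k$. Its sphere carries many exposed vertices, and each is
displaced slightly in a direction of its own. Local entropy does not see these
displacements. However, a point of $F$ that is close to a vertex must share its
displacement. A convex set that approximates many vertices therefore contains,
near their mean, a small set with a large gaussian average. Next to that set we
place a target whose neighbourhood in $F$ is almost flat, and ERM is drawn away
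from the target. This attraction also underlies known examples of suboptimality,
such as the one in \cite{Cha}. The new point is that no choice of $H$ avoids it.
The term $\log k$ in Theorem~\ref{thm:sharp} comes from the same mechanism,
applied to a finite version of a tree studied by Lifshits \cite{Lif}.

Theorem~\ref{thm:hull} requires a bound on the localized gaussian averages of
$\conv(V)$. The closest earlier estimate is due to Milman and Szarek
(\cite{MS}; see also \cite[Proposition 5]{AMS}): if $S\subset RD$ has $2^k$
points, $R\ge2$, and $\conv(S)$ is covered by $2^k$ unit balls, then
$w(\conv(S)\cap D)\le C\sqrt k\log^3R$. We need the sharp logarithms, and only
local entropy is available. We use Ruzsa's covering argument \cite{Ruz} to give
the class an approximate digit expansion, and then follow the rounding errors
along repeated averages.

\section{Preliminaries}

The letters $c,C$ denote positive constants whose values may vary. We write $P_N$
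for the empirical mean, $\|\cdot\|$ for the $L_2$ or Euclidean norm, and
$\cN(A,tD)$ for the covering number with arbitrary centres. A gaussian class is
identified with $T$, and then $D$ is the Euclidean ball. Contracting $F$ towards
one of its points shows that $e(F,r)$ is non-increasing in $r$.

The following facts may be found in \cite{Ver}. The functional $w$ is additive
under Minkowski sums, is unchanged by translations and by taking convex hulls,
and does not increase under orthogonal projections. If $A\subset tD$ then
$w(A)\le t\sqrt{2\log|A|}$, and $\sup_AG$ deviates from $w(A)$ by more than $tu$
with probability at most $2e^{-u^2/2}$. The maximum of $m$ independent standard
gaussians has mean at least $c\sqrt{\log m}$. Finally, let $\Gamma$ be an
$N\times n$ standard gaussian matrix and let $A\subset tD$. The two-sided Chevet
inequality \cite[Section 11.2]{Ver} and concentration show that, with probability
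at least $1-e^{-N}$,
\begin{equation}\label{eq:chevet}
\inf_{\theta\in S^{N-1}}\sup_{x\in A}\inr{\theta,\Gamma x}\ge w(A)-Ct\sqrt N .
\end{equation}

The upper bounds use two estimates of Mendelson \cite{MenM,MenL}, in the form
recorded in Section 3 of \cite{Men}.

\begin{Theorem}\label{thm:proc}
Let $H\subset sD$ be convex and $L$-subgaussian, with $0\in H$ and
$w(H)\le\omega$. Let $\xi\in L_q$ for some $q>2$. With constants that depend only
on $L$ and $q$:
\begin{enumerate}
\item With probability at least $1-CN^{1-q/2}\log^qN-2e^{-c\omega^2/s^2}$,
$$
\sup_{h\in H}|P_N\xi h-\E\xi h|\le C\|\xi\|_{L_q}\omega/\sqrt N .
$$
\item If $\omega\le cs\sqrt N$, then with probability at least $1-2e^{-cN}$ one
has $P_Nh^2\ge cs^2$ for every $h\in H$ of norm $s$.
\end{enumerate}
\end{Theorem}

\begin{Lemma}\label{lem:flat}
Let $F$ be compact and convex, with $e(F,1)\le k$ and $k\ge2$. There is a
subspace $E\subset{\rm span}(F-F)$ of dimension at most $k$ such that
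$\diam(QF)\le16k$, where $Q$ is the orthogonal projection onto $E^\perp$.
\end{Lemma}

\begin{proof}
Let $m=\lceil k\rceil$. If $F$ has dimension less than $m$, take
$E={\rm span}(F-F)$. Otherwise, choose an $m$-dimensional simplex in $F$ of
maximal volume, and let $h$ be its smallest height. By maximality, all of $F$ is
within distance $h$ of the affine hull of the corresponding facet. Let $E$ be the
subspace parallel to that facet. The simplex contains an $m$-dimensional ball of
radius $h/(m+1)$ around its centroid. Such a ball of radius $4$ would contain
$8^m>e^k$ points that are $1/2$-separated. Hence $h<4(m+1)\le8k$.
\end{proof}

\section{The lower bounds}

We first isolate the configuration that misleads ERM.

\begin{Lemma}\label{lem:trap}
For $0<a\le1$ there are $c(a),\Lambda_0(a)>0$ with the following property. Let
$N\ge k\ge1$ and $\Lambda\ge\Lambda_0(a)$, and set
$$
\omega=\sqrt k\,\Lambda,\qquad\rho=\sqrt{a\Lambda}/32 .
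$$
Let $T\subset\R^n$ be compact and convex with $\diam(T)\ge2\Lambda$, and let
$H\subset T$ be closed and nonempty. Assume that whenever $1\le\eps\le a\Lambda$
and $T\subset H+\eps D$, there are $y,t_0\in T$ and a compact convex set
$A\subset H\cap(y+4\eps D)$ such that
\begin{equation}\label{eq:trap}
w(A)\ge a\omega,\quad\|t_0-y\|\le\rho,\quad
w\big(T\cap(t_0+\eta\rho D)\big)\le2\eta\omega\ \ \text{for }0<\eta<1 .
\end{equation}
Let $X$ be standard gaussian, and let $W$ be an independent centred gaussian of
variance $N/k$. Then there is a target in $T$ for which, with probability at
least $1-Ce^{-ck}$, some empirical minimizer in $H$ has error at least
$c(a)(\Lambda+k\Lambda^2/N)$. If $N\ge ak\Lambda/8$, this holds for every
empirical minimizer.
\end{Lemma}

\begin{proof}
Fix a sufficiently small $\delta=\delta(a)$, and then a sufficiently large
$\Lambda_0(a)$. Let $\Gamma$ be the matrix with rows $X_i$ and let
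$\mathbf W=(W_i)_{i=1}^N$. With probability at least $1-2e^{-cN}$,
$$
N/(2\sqrt k)\le\|\mathbf W\|\le2N/\sqrt k,
$$
and we work on that event. Put $\tau=\omega/\sqrt N$. Set $\eps=\delta\rho$ if
$N\ge ak\Lambda/8$, and $\eps=\delta\tau$ otherwise. In the second case
$\sqrt\Lambda\le\tau\le\Lambda$. In both cases $1\le\eps\le a\Lambda$ and
$\eps^2\ge c(a)(\Lambda+k\Lambda^2/N)$. If some point of $T$ is at distance more
than $\eps$ from $H$, it is the required target. We may therefore take $y,t_0,A$
as in \eqref{eq:trap}.

\emph{Case 1: $N\ge ak\Lambda/8$.} The target is $t_0$. Let
$g=\Gamma^*\mathbf W/\|\mathbf W\|$, and let $\Gamma'$ be $\Gamma$ followed by
the projection onto $\mathbf W^\perp$. Given $\mathbf W$, the vector $g$ is
standard gaussian and independent of $\Gamma'$. With $z=t-t_0$, ERM minimizes
$$
\mathcal L(t)=\|\Gamma z-\mathbf W\|^2-\|\mathbf W\|^2
=-2\|\mathbf W\|\inr{g,z}+\inr{g,z}^2+\|\Gamma'z\|^2 .
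$$
Fix $x_0\in A$. Note that $A-t_0\subset2\rho D$ and
$\rho\sqrt k\le\omega/\sqrt\Lambda$. By \eqref{eq:trap} and concentration, with
probability at least $1-6e^{-k/2}$,
$$
\inr{g,x_0-t_0}\le\frac{a\omega}{32}\le\sup_{x\in A}\inr{g,x-t_0},
\qquad\sup_{t\in T\cap(t_0+\eps D)}\inr{g,t-t_0}\le3\delta\omega .
$$
Since $A$ is compact and convex, it contains a point $x$, depending only on $g$,
with $\inr{g,x-t_0}=a\omega/32\le\|\mathbf W\|$. With conditional probability at
least $1-e^{-cN}$, we have $\|\Gamma'(x-t_0)\|^2\le8N\rho^2$, and then
$$
\mathcal L(x)\le-\|\mathbf W\|\frac{a\omega}{32}+8N\rho^2
\le-\frac{aN\Lambda}{64}+\frac{aN\Lambda}{128}=-\frac{aN\Lambda}{128}.
$$
On the other hand, every $t\in T\cap(t_0+\eps D)$ satisfies
$\mathcal L(t)\ge-6\delta\omega\|\mathbf W\|\ge-12\delta N\Lambda$. For small
$\delta$, no such $t$ is an empirical minimizer.

\emph{Case 2: $N<ak\Lambda/8$.} Apply \eqref{eq:chevet} to $A-y$. Since
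$\eps\sqrt N=\delta\omega$, the compact convex set $\Gamma(A-y)$ contains the
centred ball of radius $a\omega/2$ in $\R^N$. As $\diam(T)\ge2\tau$, we may
choose a target $t_1\in T$ with $\|t_1-y\|=a\tau/16$. With probability at least
$1-Ce^{-cN}$,
$$
\|\Gamma(t_1-y)+\mathbf W\|\le a\omega/8+2N/\sqrt k\le a\omega/2 .
$$
Hence some $x\in A$ satisfies $\Gamma x=\Gamma t_1+\mathbf W$. It has zero
empirical risk, and $\|x-t_1\|\ge a\tau/16-4\eps\ge\eps$.
\end{proof}

In the two constructions below, $\rho$ may be any number in $(0,\sqrt\Lambda]$,
and the constant $a$ we obtain does not depend on it. We may therefore give
$\rho$ the value required by Lemma~\ref{lem:trap} at the end.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $d=\lfloor k/10\rfloor$, $R=e^{\Lambda^2}$ and $\theta^2=8\Lambda^2/R$. Let
$\cU$ be a maximal symmetric $\theta$-separated subset of $S^{d-1}$. It is a
$\theta$-net, and a cap of radius $\theta$ has normalized measure at most
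$\theta^{d-1}$. Thus
$$
\theta^{-(d-1)}\le|\cU|\le(3/\theta)^d\le R^d .
$$
In a larger Euclidean space, choose unit vectors $e_0$ and $(e_u)_{u\in\cU}$
orthogonal to $\R^d$. We require that $e_{-u}=-e_u$ and that all other pairs are
orthogonal. Define
$$
s_u=Ru+\frac{e_u}{10},\qquad T_0=(R-\Lambda^2)B_2^d+[-\rho,\rho]e_0,\qquad
T=\conv\big(T_0\cup\{s_u:u\in\cU\}\big).
$$
The set $T$ is symmetric and lies in $(3R/2)D$. Let $Q$ be the projection onto
the span of $(e_u)_{u\in\cU}$. Then
\begin{equation}\label{eq:QT}
QT\subset D/10,\qquad w(QT)\le\tfrac1{10}\sqrt{2\log|\cU|}\le\sqrt k\Lambda/10 .
\end{equation}
The projection $I-Q$ has rank $d+1$ and decreases distances in $T$ by at most
$1/5$. Comparing volumes in its range,
$$
e(T,1)\le(d+1)\log28\le k,\qquad\cM(T,D)\le(5R)^{d+1}.
$$
Also, $w((T-T)\cap sD)\le s\sqrt{d+1}+2w(QT)$. This proves the first part.

For the second part, we verify the assumption of Lemma~\ref{lem:trap}. Let
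$1\le\eps\le\Lambda$ and assume that $T\subset H+\eps D$. One of the convex pieces
of $H$, say $H'$, contains points $h_u$ with $\|h_u-s_u\|\le\eps$ for at least
$$
\frac{(R/8\Lambda^2)^{(d-1)/2}}{2(5R)^{(d+1)(1/2-\alpha)}}\ge R^{\alpha d/2+3}
$$
values of $u$, no two of them antipodal. The inequality holds once $d$ and
$\Lambda$ are large in terms of $\alpha$. Among these values, choose
$\ell=\lceil R^2\rceil$ disjoint sets $\cU_1,\dots,\cU_\ell$, each of cardinality
at least $R^{\alpha d/2}$.

The functional $\inr{u,\cdot}$ equals $R$ at $s_u$. It is at most $R-\Lambda^2$ on
$T_0$ and at every other $s_{u'}$. As $\inr{u,h_u}\ge R-\eps$, we have
$h_u=(1-\beta)s_u+\beta t$ with $t\in T$ and
$\beta\le\eps/\Lambda^2\le1/\Lambda$. Therefore
\begin{equation}\label{eq:rigid}
Q(h_u-s_u)\in(2/\Lambda)QT .
\end{equation}

Let $g$ be a standard gaussian vector, and let $u_j$ maximize $\inr{g,e_u}$ over
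$\cU_j$. The vectors $u_j$ are independent. Put
$$
\bar u=\frac1\ell\sum_{j}u_j,\qquad y=R\,\E\bar u,\qquad
x=\frac1\ell\sum_jh_{u_j}\in H',\qquad A=H'\cap(y+4\eps D).
$$
Since $\E\|R\bar u-y\|^2\le R^2/\ell\le1$, with probability at least $3/4$ we
have $\|x-y\|\le\eps+1/10+2$, and so $x\in A$. By \eqref{eq:rigid},
$$
\inr{g,Qx}\ge\frac1{10\ell}\sum_j\max_{u\in\cU_j}\inr{g,e_u}
-\frac2\Lambda\sup_{t\in QT}\inr{g,t}.
$$
The first term has mean at least $c\sqrt{\alpha k}\Lambda$ and variance at
most $1$. The term subtracted is nonnegative, with mean at most $\sqrt k$ by
\eqref{eq:QT}. It follows that
$\sup_{t\in QA}\inr{g,t}\ge c\sqrt{\alpha k}\Lambda-C\sqrt k$ with probability at
least $1/2$. This supremum has variance at most $1$. Hence, for large $\Lambda$,
$$
w(A)\ge w(QA)\ge a\sqrt k\Lambda,\qquad\text{where }a=c'\sqrt\alpha .
$$

It remains to find $t_0$. The $u_j$ are distinct, so
$\inr{u_i,u_j}\le1-\theta^2/2$ for $i\ne j$, and $\|\bar u\|^2\le1-\theta^2/4$.
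Thus $\|y\|\le R(1-\theta^2/8)=R-\Lambda^2$, which shows that
$t_0=y+\rho e_0\in T_0$. If $t\in T$ and $\|t-t_0\|\le\eta\rho$, then
$\inr{t,e_0}\ge(1-\eta)\rho$. In a representation of $t$ as a convex combination,
the points $s_u$ therefore have total weight at most $\eta$, and $Qt\in\eta QT$.
Consequently,
$$
w\big(T\cap(t_0+\eta\rho D)\big)\le\eta\rho\sqrt{d+1}+\eta w(QT)
\le2\eta\sqrt k\Lambda .
$$
Lemma~\ref{lem:trap} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
If $\sqrt{\log R}>\log k$, use Theorem~\ref{thm:main} with $\alpha=1/4$ and with
$\sqrt{\log(R/3)}$ in place of $\Lambda$. Otherwise, it suffices to construct a
class of diameter at most $k$ to which Lemma~\ref{lem:trap} applies with
$\Lambda=\log k$.

Choose the integer $J$ for which $m=16^J\in(k/64,k/4]$. For $1\le j\le J$ set
$m_j=4^{J+j}$ and $\lambda_j=2^{J-j}$, so that $\lambda_j^2m_j=m$. Consider the
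rooted tree of depth $J$ in which each node of depth $j-1$ has $2^{m_j}$ children.
It has at most $e^{m_j}$ nodes of depth $j$. From now on nodes are different from
the root, $|u|$ is the depth of $u$, and $u\preceq v$ means that $u$ lies on the
path from the root to $v$. Take orthonormal vectors $e_0$ and $(e_u)$. For each
leaf $v$ put $s_v=\sum_{u\preceq v}\lambda_{|u|}e_u$, and let
$$
K=\conv\{\pm s_v\},\qquad T=\conv\big(K/20\cup\{\pm\rho e_0\}\big).
$$
Since $m^{1/4}/2\le\|s_v\|\le m^{1/4}$, we have $2\Lambda\le\diam(T)\le k$.

We bound the entropy by Lifshits' method of essential subtrees \cite{Lif}. Let
$x=\sum_v\nu_vs_v$ with $\sum_v|\nu_v|\le1$, and set
$p(u)=\sum_{v\succeq u}|\nu_v|$. Call $u$ \emph{heavy} if
$\lambda_{|u|}^2p(u)>1$, and \emph{light} otherwise. This quantity drops by a
factor of at least $4$ from a node to its child. Hence
$$
\sum_{u\ {\rm light}}\inr{x,e_u}^2\le\sum_{u\ {\rm light}}\lambda_{|u|}^2p(u)^2
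=\sum_v|\nu_v|\sum_{u\preceq v,\ u\ {\rm light}}\lambda_{|u|}^2p(u)\le\frac43 .
$$
There are at most $\sum_j\lambda_j^2\le\sqrt m$ heavy nodes. They are determined
by the set $I$ of heavy nodes that have no heavy child. Distinct nodes of $I$ have
no common leaf, so $\sum_{u\in I}m_{|u|}\le m\sum_{u\in I}p(u)\le m$. The number
of such sets $I$ is at most
$$
e^{2m}\prod_u\big(1+e^{-2m_{|u|}}\big)\le e^{2m}\exp\Big(\sum_je^{-m_j}\Big)
\le e^{2m+1}.
$$
For each $I$, the heavy coordinates can be approximated to within $1/2$ in norm
using $(5m^{1/4})^{\sqrt m}$ points. Thus $\cN(K,2D)\le e^{3m}$. It follows that
$T$ is covered by $e^{3m}(10\rho+1)\le e^k$ balls of radius $1/5$, and so
$e(T,1)\le k$.

Now let $H\subset T$ be closed and convex, with $T\subset H+\eps D$ and
$\eps\ge1$. Choose $h_v\in H$ within $\eps$ of $s_v/20$. From each node $u$ of
depth one, descend to a leaf $v(u)$ by always moving to the child with the largest
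coordinate of a standard gaussian vector $g$. Then
$$
\E\inr{g,h_{v(u)}}\ge c\sum_{j=2}^J\lambda_j\sqrt{m_j}
-\E\max_v\inr{g,s_v/20-h_v}\ge c(J-1)\sqrt m-\eps\sqrt{2m}.
$$
The $2^{m_1}$ vectors $s_{v(u)}$ are orthogonal, and their average has norm at
most $1$. The average of the $h_{v(u)}$ therefore belongs to $A=H\cap4\eps D$.
Hence there is an absolute constant $a>0$ such that $w(A)\ge a\sqrt k\Lambda$
whenever $\eps\le a\Lambda$.

Finally, take $y=0$ and $t_0=\rho e_0$. We have
$$
T\cap(t_0+\eta\rho D)\subset t_0+[-\eta\rho,\eta\rho]e_0+\eta K/20
$$
and $w(K)\le\sum_j\lambda_j\E\max_{|u|=j}|\inr{g,e_u}|\le2J\sqrt m$. This gives
the last condition in \eqref{eq:trap}.
\end{proof}

\section{The upper bounds}

By rescaling, we assume in this section that $r=1$. Let $E$ and $Q$ be as in
Lemma~\ref{lem:flat}, and let $\Pi=I-Q$.

\subsection{One convex piece}

\begin{Lemma}\label{lem:width}
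Let $F$ be compact and convex, with $e(F,1)\le k$ and $k\ge2$. If $V\subset F$ is
finite and $H=\conv(V)$, then for every $s>0$,
$$
w\big((H-H)\cap sD\big)\le C\big(\sqrt k(s+\log k)+\sqrt{\log|V|}\big).
$$
\end{Lemma}

\begin{proof}
Let $K=Q(F-F)$. This is a symmetric convex subset of $16kD$.

\emph{Step 1: covering $K$ by small copies of itself.} Put $n(t)=\cM(F,tD)$. A
maximal separated set is a cover, so $n(t/2)\le e^kn(4t)$ for $t\ge1$. In
particular, $n(1/2)\le e^{2k}n(32)$. Let $A\subset F$ be maximal with the property
that the sets $f+F/32$, $f\in A$, are at mutual distance at least $1$. Each of
them contains $n(32)$ points that are $1$-separated, and all lie in $(33/32)F$.
Hence $|A|n(32)\le n(1/2)$, that is, $|A|\le e^{2k}$. By maximality,
$F\subset A+(F-F)/32+D$. Setting $B=Q(A-A)$, we obtain
\begin{equation}\label{eq:digits}
K\subset B+K/16+2D,\qquad0\in B\subset K,\qquad|B|\le e^{4k}.
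\end{equation}

\emph{Step 2: the local entropy of $K$.} We claim that for every $x$ and
$17\le\eps\le t$,
\begin{equation}\label{eq:localK}
\cN\big(K\cap(x+tD),\eps D\big)\le(2t/\eps)^{Ck}.
\end{equation}
Since $(17/\eps)K\subset K$, we may assume that $\eps=17$. By \eqref{eq:digits},
$\cN(K,(u/8)D)\le e^{4k}\cN(K,uD)$ for $u\ge32$. Iterating,
$$
\cN(K,4D)\le t^{Ck}\cN(K,3tD).
$$
Let $S\subset K\cap(x+tD)$ be $17$-separated, and let $S'$ be a maximal
$3t$-separated subset of $K$. The $|S||S'|$ sums in $S+S'$ are $17$-separated and
lie in $2K$. Thus $|S|\,\cN(K,3tD)\le\cN(2K,8D)=\cN(K,4D)$, which proves the claim.

\emph{Step 3: the rounding errors.} Define
$$
U=\Big\{\sum_{i\ge0}16^{-i}b_i:b_i\in B\Big\},\qquad
Z=\Big\{\frac{u+u'}2-u'':u,u',u''\in U\Big\}.
$$
Then $0\in U\subset Z\subset3K$, and iterating \eqref{eq:digits} gives
$K\subset U+3D$. Fixing the first $i$ digits of $u,u',u''$ shows that $Z$ is
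covered by $e^{12ki}$ translates of $3\cdot16^{-i}K$.

Let $t\ge1$ and $0<\eps\le t$, and take the smallest $i\ge0$ for which
$16^i\eps/3\ge17$. Then $i\le C\log(2t/\eps)$. Applying \eqref{eq:localK}, after
rescaling, to each of the translates gives
$\log\cN(Z\cap tD,\eps D)\le Ck\log(2t/\eps)$. By Dudley's entropy integral,
\begin{equation}\label{eq:Z}
w(Z\cap tD)\le Ct\sqrt k\qquad(t\ge1).
\end{equation}

\emph{Step 4: averaging.} Fix $\pi:K\to U$ with $\|\pi(y)-y\|\le3$, and let
$x\in(H-H)\cap sD$. As in Maurey's empirical method, write $Qx=\E v$ for a random
vector $v$ with values in $Q(V-V)$. Let $v_j\in K$ be the average of $2^j$
independent copies of $v$, and put $z_j=\E\pi(v_j)$. For
$J=\lceil3\log_2(16k)\rceil$, consider the decomposition
$$
x=\Pi x+(Qx-z_0)+\sum_{j<J}(z_j-z_{j+1})+z_J .
$$
We show that each term lies in a set that does not depend on $x$ and has a small
gaussian average.

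The first term lies in $E\cap sD$, whose gaussian average is at most $s\sqrt k$.
The second lies in the convex hull of $\{y-\pi(y):y\in Q(V-V)\}$, whose gaussian
average is at most $6\sqrt{\log|V|}$. If $v_j'$ is an independent copy of $v_j$,
then
$$
z_j-z_{j+1}=\E\Big[\frac{\pi(v_j)+\pi(v_j')}2-\pi\Big(\frac{v_j+v_j'}2\Big)\Big]
\in\conv(Z\cap6D).
$$
Finally, $\Pr(\|v_J-Qx\|>1)\le(16k)^22^{-J}\le1/(16k)$, and therefore
$$
z_J\in\conv\big(Z\cap(s+4)D\big)+\frac1{16k}\conv(Z\cap48kD).
$$
The lemma follows from \eqref{eq:Z} and the additivity of $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
Iterating $n(t/2)\le e^kn(4t)$ gives $\log|V|\le Ck\log(2+\diam(F))$. Let
$H=\conv(V)$ and choose $v\in V$ with $\|v-f_0\|\le1$. By Lemma~\ref{lem:width},
$$
w((H-v)\cap sD)\le\omega:=C\sqrt k(s+\Lambda).
$$
Set $s=C_1(\sqrt\Lambda+\Lambda\sqrt{k/N})$. If $C_1$ is large and $k/N$ is small
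enough, the second part of Theorem~\ref{thm:proc} applies to $(H-v)\cap sD$.

Let $\xi=v(X)-Y$. Then $\|\xi\|_{L_q}\le L\sqrt q+\|W\|_{L_q}\le C\sqrt{N/k}$.
Since $W$ is orthogonal to ${\rm span}(F)$, we also have
$|\E\xi(h-v)|\le\|h-v\|$ for $h\in H$. By Theorem~\ref{thm:proc}, with the stated
probability every $h\in H$ with $\|h-v\|=s$ satisfies
\begin{align*}
P_N(h-Y)^2-P_N(v-Y)^2&=P_N(h-v)^2+2P_N\xi(h-v)\\
&\ge cs^2-2s-C(s+\Lambda)>0,
\end{align*}
provided that $C_1$ is large. The set $H$ and the empirical risk are convex, so
all empirical minimizers lie within $s$ of $v$, and within $s+1$ of $f_0$.
\end{proof}

\subsection{Many convex pieces}

The construction uses Macbeath regions \cite{ELR}. Square-root counts are
classical in polytope approximation; see \cite{Dud}, and \cite{AM} for a
volume-sensitive version. We obtain the count we need from the logarithmic Laplace
transform, used as in Klartag \cite{Kla}.

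\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
Constants in this proof depend on $k$ and $L$. If $E=\{0\}$ then
$\diam(F)\le16k$ and a single point suffices. Otherwise, identify $E$ with $\R^d$,
let $B$ be its unit ball, and put $K=\Pi F+B$. Note that $\vol(K)\le C\cM(F,D)$.

For $x\in K$ let $M_x=(K-x)\cap(x-K)$. If $0<\lambda<1$ and $y\in x+\lambda M_x$,
then
\begin{equation}\label{eq:mac}
(1-\lambda)M_x\subset M_y\subset(1+\lambda)M_x .
\end{equation}
The first inclusion holds because $y+(1-\lambda)M_x\subset x+M_x\subset K$. For
the second, write $y=x+\lambda m$ with $m\in M_x$. If $z\in M_y$, then
$x\pm z/(1+\lambda)$ is a convex combination of $y\pm z$ and $x-m$.

\emph{The pieces.} Choose a maximal family $x_1,\dots,x_M\in\Pi F$ for which the
sets $x_i+M_i/20$ are disjoint, where $M_i=M_{x_i}\supset B$. For every
$x\in\Pi F$, the set $x+M_x/20$ meets some $x_i+M_i/20$. By \eqref{eq:mac},
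$M_x\subset(21/19)M_i$, and so $x\in x_i+M_i/9$.

The convex hull of a $1/3$-net of $M_i/5$, in the norm defined by that body,
contains $2M_i/15$. Hence there is a polytope with at most $7^d$ vertices between
$x_i+M_i/9$ and $x_i+M_i/5$. For each of its vertices $p$ choose $v_p\in F$ with
$\|\Pi v_p-p\|\le1$. Let $H_i$ be the convex hull of these points, and let
$H=\bigcup_iH_i$. Then $F\subset H+(16k+1)D$.

\emph{Their local number.} If $z\in x_i+M_i/4$, then by \eqref{eq:mac} the set
$x_i+M_i/20$ lies in $z+M_z$ and has volume at least $25^{-d}\vol(M_z)$. So no
point belongs to more than $25^d$ of the sets $x_i+M_i/4$. If $H_i$ meets
$f_0+sD$, then $x_i+M_i/4$ contains a ball of radius $1/20$ that lies in
$\Pi f_0+(s+2)B$. Comparing volumes,
\begin{equation}\label{eq:count}
|\{i:H_i\cap(f_0+sD)\ne\emptyset\}|\le(500(s+2))^d .
\end{equation}

\emph{Their total number.} Let $h_K$ be the support function of $K$, and set
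$$
\Omega=\{(x,\xi)\in K\times2B:\inr{\xi,x}\ge h_K(\xi)-1\}.
$$
If $x\in x_i+M_i/20$ then $K-x\supset B/2$, and the section of $\Omega$ over $x$
is the polar body $(K-x)^\circ$. Since
$M_x^\circ\subset(K-x)^\circ-(K-x)^\circ$, the Rogers--Shephard inequality gives
$\vol(M_x^\circ)\le4^d\vol((K-x)^\circ)$. By John's theorem,
$\vol(M_x)\vol(M_x^\circ)\ge c$. Together with \eqref{eq:mac}, these show that the
section has volume at least $c/\vol(M_i)$. Summing over $i$, $\vol(\Omega)\ge cM$.

Now let $K_\xi$ be the section of $\Omega$ over $\xi\in2B$. Let $\nu_\xi$ be the
probability measure on $K$ with density proportional to $e^{\inr{\xi,x}}$. This
density is at most $e/\vol(K_\xi)$. A gaussian measure maximizes entropy for a
given covariance, so $\vol(K_\xi)\le C(\det\Cov\nu_\xi)^{1/2}$. The map that
sends $\xi$ to the barycentre of $\nu_\xi$ is the gradient of the strictly convex
function $\log\int_Ke^{\inr{\xi,x}}dx$. It is an injection into $K$ with
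derivative $\Cov\nu_\xi$, and hence $\int\det\Cov\nu_\xi\,d\xi\le\vol(K)$. By the
Cauchy--Schwarz inequality,
$$
cM\le\int_{2B}\vol(K_\xi)\,d\xi\le C\vol(K)^{1/2}\le C\cM(F,D)^{1/2}.
$$

\emph{The error.} Since $F$ is convex, every element of ${\rm span}(F-F)$ is a
multiple of an element of $F-F$. The subgaussian moment bound therefore holds on
$E$ and on $Q(F-F)$. Apply Theorem~\ref{thm:proc} to $E\cap D$, and Markov's
inequality to an orthonormal basis of $E$. For $N\ge C$, with probability at
least $15/16$,
$$
c\|z\|^2\le P_Nz^2\le C\|z\|^2\quad\text{and}\quad|P_NWz|\le C\|z\|
\qquad\text{for all }z\in E .
$$
For fixed $z\in Q(F-F)$ and $t\ge1$, Bernstein's inequality gives
$P_Nz^2+|P_NWz|\le Ct$ with probability at least $1-4e^{-t}$. For each $j\ge1$,
apply this with $t=C'j$ to $z=Q(v_p-f_0)$, for all the vertices of the pieces
that meet $f_0+2^jD$. By \eqref{eq:count}, the union bound and convexity, with
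probability at least $15/16$,
$$
P_N(Q(h-f_0))^2+|P_NWQ(h-f_0)|\le C\log(2+\|h-f_0\|)\qquad\text{for all }h\in H .
$$
Let $h\in H$ and $s=\|h-f_0\|$, so that $s-16k\le\|\Pi(h-f_0)\|\le s$. On the
intersection of the two events,
$$
cs^2-C(1+s)\le P_N(h-Y)^2-P_NW^2\le C(1+s)^2 .
$$
Some $h\in H$ has $s\le16k+1$. Hence every empirical minimizer has $s\le C$.
\end{proof}

\section{Some remarks}

\noindent\emph{Ties.} Case 2 of Lemma~\ref{lem:trap} works for any smaller noise
variance, including $W=0$. There one cannot expect every minimizer to be bad,
since $f_0$ is itself a minimizer when $W=0$ and $H=F$. The conclusion matches
Theorem~\ref{thm:hull}, which is a statement about all minimizers.

\medskip\noindent\emph{Classes of bounded diameter.} If $\diam(F)$ and the noise
are of order one, then $\Lambda\le C\log N$ in Theorem~\ref{thm:hull}. For such
classes, convexity costs at most a factor of order $\log N+(k/N)\log^2N$. Taking
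$R=k$ and $N=k^3$ in Theorem~\ref{thm:sharp}, and rescaling, shows that a factor
of order $\log N$ does occur. The tree used there shows incidentally that a
logarithm must be present in the estimate of Milman and Szarek
(cf.\ \cite[Conjecture 13]{AMS}). It serves only as a tool here, and
Theorems~\ref{thm:main}--\ref{thm:hull} do not use it.

\medskip\noindent\emph{Scope.} The lower bounds concern ERM in subsets of $F$, the
family that contains the procedures of both \cite{LM} and \cite{Men}. We make no
claim about penalized procedures, or about classes that are not contained in $F$.
The constant in Theorem~\ref{thm:sqrt} depends on $k$. That suffices to identify
the exponent $1/2$, but we have not determined the best dependence.

\end{document}
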